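# Equitable Transport of Random Samples: Two Agents Reach the Nearest-Neighbor Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matching two random samples costs at least as much as sending every point to its nearest neighbor. For one agent it can cost much more, because fluctuations of mass must be carried over long distances. This produces the rate $n^{-1/2}$ on the line and the Ajtai–Komlós–Tusnády logarithm in the plane. We show that a second agent removes this obstruction. When two or more agents see the points through independent copies of a metric probability space, the expected equitable transport cost is bounded above and below by nearest-neighbor costs, with no assumption on the space or the law. For two dependent agents, we prove that a local bound holds for all metrics if and only if their maximal correlation is less than one. On Euclidean cubes, the rescaled cost converges for every dimension, exponent and number $N\ge2$ of agents, and an indivisible plan attains the same limit. When the exponent equals the dimension, the limiting constant tends to $\pi^2/6$ as $N$ grows.

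## 1 Introduction

In statistics and machine learning, Optimal Transport (OT) is usually applied to samples. Its accuracy is then governed by the cost of matching two $n$-samples of the same law [11, 22]. This cost has two sources. The first is local: each point must travel at least to its nearest neighbor. The second is global: a region holds more points of one sample than of the other, and the surplus must leave it. For the distance cost on $[0,1]^d$, the local scale is $n^{-1/d}$. The global effect raises the cost to order $n^{-1/2}$ when $d=1$ and to $\sqrt{\log n/n}$ when $d=2$ [1].

Scetbon, Meunier, Atif and Cuturi [20] introduced Equitable and Optimal Transport (EOT). Here $N$ agents with different costs share one transport task, and the largest individual cost is minimized. They bound EOT by $(\sum_i 1/\mathrm W_i)^{-1}$, where $\mathrm W_i$ is the cost of agent $i$ working alone. This guarantees a gain of no more than a factor $N$ over the best agent. It leaves open how much agents really gain by having different costs.

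We answer this question for two samples of a common law. If the agents' geometries are not too strongly correlated, cooperation removes the global source of cost. The surplus of a region in one geometry is scattered in the other, so the second agent can dispose of it by short moves.

**Contributions.**

- In Section 3, we prove that with two or more independent agents, transport costs no more than nearest-neighbor search, up to absolute constants in the cost, the distances and the sample size. This holds on every metric probability space. We then characterize the dependence that two agents can tolerate.
- In Section 4, we prove that the Euclidean cost has a limit, that equity and indivisibility are asymptotically free, and that many agents recover the $\pi^2/6$ law of random assignment.
- In Section 5, we draw consequences for bottleneck matching, quantization and matching on categorical attributes.

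## 2 Related Work

**Equitable Transport.** The problem, its dual and its entropic relaxation are due to [20], where the Monge formulation is mentioned but not studied. Huang, Ma and Lai [14] analyzed the algorithm proposed there. We know of no earlier sharp rates for empirical EOT.

**Euclidean Random Matching.** For one agent, see [7] for the line and [1, 4, 16] for the plane. For $d\ge3$ and uniform samples the cost is already of the local order, and its limit is studied in [6, 13]. No bound by nearest-neighbor distances holds for one agent on general spaces. It already fails on two points.

**Random Assignment.** For independent costs, Walkup [21] proved that the optimal assignment has nearest-neighbor order. Aldous proved that its cost converges [2] and identified the limit $\pi^2/6$ [3] predicted by Mézard and Parisi [18]. We borrow three ideas from this literature: counting violations of Hall's condition, controlling dual variables by expansion [12], and combining truncation with a local limit [2]. The locality of maximum matchings is also known [10, 19]. Our costs are strongly dependent. The new ingredient is a supermartingale that controls expansion in an arbitrary metric space (Lemma 2).

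**Two Choices.** Offering each ball two random bins greatly improves load balance [5], including offline [9] and for geometric bins [8]. Our results share this mechanism. Those works bound the load of a bin, whereas we must balance two samples exactly and pay for distances at all scales.

## 3 Equitable Transport of Random Samples

**Notations.** For $1\le i\le N$, let $\mathcal Z_i$ be a standard Borel space with a jointly measurable pseudometric $D_i$. Let $\mu$ be a probability measure on $\mathcal X=\prod_i\mathcal Z_i$ with marginals $m_i$. We call the coordinate $x^i$ the *view* of agent $i$. For $p>0$, set
$$c_i(x,y)=D_i(x^i,y^i)^p,\qquad D(x,y)=\min_i D_i(x^i,y^i).$$
Several metrics on a common space fit this model by taking $\mu$ on the diagonal.

Let $X_1,\dots,X_n,Y_1,\dots,Y_n$ be independent with law $\mu$. The equitable cost between the two empirical measures is
$$\mathrm{EOT}_n=\min_{P^1,\dots,P^N}\ \max_i\sum_{j,k}P^i_{jk}\,c_i(X_j,Y_k),$$
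where the $P^i$ are nonnegative and all rows and columns of $\sum_iP^i$ sum to $1/n$. The $i$-th sum is the *load* of agent $i$. The Monge cost $\mathrm{MEOT}_n$ is the same minimum with entries in $\{0,1/n\}$, so that each point has one partner and one carrier.

For an $n\times n$ matrix $A$, write $\mathrm W(A)=\frac1n\min_\sigma\sum_jA_{j\sigma(j)}$, where $\sigma$ ranges over permutations. The utilitarian cost is $\mathrm U_n=\mathrm W\big((D(X_j,Y_k)^p)_{j,k}\big)$. Comparing the largest load with the sum of the loads gives
$$\mathrm U_n/N\le \mathrm{EOT}_n\le\mathrm{MEOT}_n\le \mathrm U_n. \tag{1}$$
Finally, $R_\ell=\min_{k\le\ell}D(X_1,Y_k)$ is the nearest-neighbor distance in a sample of size $\ell$. Clearly $\mathbb E\,\mathrm U_n\ge\mathbb E R_n^p$.

### 3.1 The Nearest-Neighbor Bound

Our main result reverses the last inequality. Its proof is in Appendix A.2.

**Theorem 1 (Nearest-neighbor bound).** *There are absolute constants $\delta\in(0,1/400]$ and $C$ with the following property. Let $N\ge2$, $\mu=m_1\otimes\dots\otimes m_N$, $p>0$, $n\ge1/\delta$ and $\ell=\lfloor\delta n\rfloor$.*

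*(i) If the spaces $(\mathcal Z_i,D_i,m_i)$ are copies of one another, then*
$$\frac1N\,\mathbb ER_n^p\ \le\ \mathbb E\,\mathrm{EOT}_n\ \le\ \mathbb E\,\mathrm U_n\ \le\ C\,2^p\,\mathbb ER_\ell^p. \tag{2}$$
*Moreover, for every $r\ge0$,*
$$\mathbb E\min_\sigma\#\{j: D(X_j,Y_{\sigma(j)})>2r\}\le Cn\,\mathbb P(R_\ell>r). \tag{3}$$

*(ii) For arbitrary spaces, split the agents into two nonempty teams. Let $r_\ell$ be the infimum of the radii $r\ge 0$ such that each team, using only its own metrics, has $\mathbb P(R_\ell>r)\le\delta$. Then (2) holds with $\mathbb ER_\ell^p+r_\ell^p$ in place of $\mathbb ER_\ell^p$.*

No doubling, connectedness, density or moment condition is required. The term $r_\ell$ in (ii) cannot be dropped, since an agent with prohibitive costs is of no help.

**Example.** Let each view be uniform on two points at distance one. One agent pays order $n^{-1/2}$. By (2), two agents pay at most $C2^p4^{-\ell}$, which is exponentially small in $n$.

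### 3.2 Dependent Views

Two agents with identical views and metrics gain only a factor two, so some condition on $\mu$ is needed. For $N=2$, the *maximal correlation* is
$$\rho=\sup\big\{\mathbb E\,f(X_1^1)g(X_1^2)\big\},$$
where $f$ and $g$ range over centered functions of variance at most one. Define
$$\Sigma_t(r)=\inf\ \sum_{i=1,2}\ \sum_{V\in\mathcal P_i}e^{-t\,m_i(V)},$$
where $\mathcal P_i$ ranges over finite measurable partitions of $\mathcal Z_i$ into sets of diameter at most $r$, and $\inf\emptyset=\infty$. The sum is the expected number of cells missed by a Poisson sample of intensity $t\mu$, so it is again a local quantity. The next theorem is proved in Appendix A.3.

**Theorem 2 (Admissible dependence).** *Let $N=2$. The following statements about $\mu$ are equivalent.*

- *$\rho<1$.*
- *There are $C,c>0$ such that, for all pseudometrics $D_1,D_2\le1$, all $p>0$ and all $n\ge5$,*
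$$\mathbb E\,\mathrm{EOT}_n\le C\int_0^1\min\Big(1,\frac{\Sigma_{cn}(r)}n\Big)\,p\,r^{p-1}dr. \tag{4}$$

*When they hold, $C$ and $c$ can be chosen to depend only on $\rho$.*

**Corollary 1.** *Let each view be $[0,1]^d$ with the Euclidean metric and a marginal density bounded above and away from zero. If some two views have maximal correlation less than one, then $\mathbb E\,\mathrm{EOT}_n\asymp n^{-p/d}$ for every $d\ge1$ and $p>0$.*

For uniform marginals and $p\ge1$, the orders compare as follows.

| | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| One agent | $n^{-p/2}$ | $(\log n/n)^{p/2}$ | $n^{-p/d}$ |
| Two agents with $\rho<1$ | $n^{-p}$ | $n^{-p/2}$ | $n^{-p/d}$ |

## 4 Exact Asymptotics

In this section $\mu$ is uniform on $([0,1]^d)^N$, each $D_i$ is Euclidean, and $v_d$ is the volume of the unit ball of $\mathbb R^d$. The two results are proved in Appendices A.4 and A.5.

**Theorem 3 (Existence of the limit).** *For every $N\ge2$, $d\ge1$ and $p>0$, the three random variables*
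$$(nNv_d)^{p/d}\,\mathrm U_n,\qquad N(nNv_d)^{p/d}\,\mathrm{EOT}_n,\qquad N(nNv_d)^{p/d}\,\mathrm{MEOT}_n$$
*converge in $L^1$ to the same constant $\beta_N(d,p)$ as $n\to\infty$. It satisfies $\Gamma(1+p/d)\le\beta_N(d,p)\le C_{d,p}$, where $C_{d,p}$ does not depend on $N$.*

Thus balancing the loads and forbidding the splitting of points both leave the leading term of the total cost unchanged.

**Theorem 4 (Many agents).** *For every $d\ge1$, $\ \lim_{N\to\infty}\beta_N(d,d)=\pi^2/6$.*

For the distance cost on the line, this says that $\mathrm{EOT}_n\sim\pi^2/(12N^2n)$ when $n\to\infty$ and then $N\to\infty$. We do not have a closed form for $\beta_N$ at finite $N$.

## 5 Other Applications

**Bottleneck Matching.** In the setting of Section 4, a ball of radius $r\le\sqrt d$ centered in the cube has mass at least $(r/\sqrt d)^d$. Hence
$$\mathbb P(R_\ell>r)\le\exp\big(-\ell N(r/\sqrt d)^d\big). \tag{5}$$
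By (3), with probability $1-O(1/n)$ there is a perfect matching in which every pair is within distance $C_d(\log n/(nN))^{1/d}$ for some agent. In the plane, one agent needs distance of order $(\log n)^{3/4}n^{-1/2}$ [16].

**Quantization.** In the same setting, averaging an optimal plan over $Y_1,\dots,Y_n$ gives a plan from the empirical measure of $X_1,\dots,X_n$ to $\mu$. Its expected largest load is $O(n^{-p/d})$. Conversely, for any $n$ points, at least half of $\mu$ lies at $D$-distance at least $(2nNv_d)^{-1/d}$ from all of them. A random sample is therefore an order-optimal quantizer for EOT in every dimension.

**Matching on Attributes.** Suppose each individual has two independent categorical attributes with law $m$, and two individuals may be paired if they agree on either one. By (3), the expected number left unpaired is at most
$$Cn\Big(\sum_z m(z)(1-m(z))^\ell\Big)^2.$$
With $K$ equally likely categories and $2\le K\le n$, this is at most $Cne^{-2\ell/K}$. Matching on one attribute leaves order $\sqrt{nK}$ individuals unpaired.

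# Supplementary Material

## A Proofs

### A.1 Notations

Throughout, $n\ge5$ and $\bar n=\lceil n/2\rceil\le0.6n$. Fix $h\in(0,1/4]$. For $1\le a\le\bar n$, put $s(a)=a+\lfloor ha\rfloor<n$.

Let $A$ be a nonnegative $n\times n$ matrix. An *obstacle of size $a$ at level $t$* is a submatrix of format $a\times(n-s(a))$ or $(n-s(a))\times a$ whose entries all exceed $t$. Let $S_A(t)$ be the largest size of an obstacle at level $t$, or $0$ if there is none. It is nonincreasing in $t$ and nondecreasing in $A$.

We write $S(r)$ when $A=(D(X_j,Y_k))_{j,k}$. The matrix $A\wedge K$ has entries $\min(A_{jk},K)$. Balls are closed.

### A.2 Proof of Theorem 1

We use three lemmas. The first is deterministic and lets us treat each distance scale separately.

**Lemma 1.** *There is a constant $C_h$, depending only on $h$, such that for all $A\ge0$ and $K>0$,*
$$n\mathrm W(A)\le C_h\int_0^\infty S_A(t)\,dt,\qquad n\mathrm W(A)-n\mathrm W(A\wedge K)\le\frac{C_h}K\int_0^\infty t\,S_A(t)\,dt .$$

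**Proof.** By duality there are $f,g\in\mathbb R^n$ with $f_j-g_k\le A_{jk}$, with equality along an optimal permutation. Permute rows and columns so that $f$ and $g$ are nonincreasing. Since $A\ge0$, the equalities imply $f_j\ge g_j$ for all $j$. Add a constant to both vectors so that $g_{\bar n}=0$.

For $x>0$ let $\tau(x)=\sup\{t\ge0:S_A(t)\ge x\}$, with $\sup\emptyset=0$. This function is nonincreasing, and
$$\int_0^\infty\tau(x)^q\,dx=\int_0^\infty q\,t^{q-1}S_A(t)\,dt .$$

Let $a\le\bar n$ and $a'=s(a)+1>(1+h)a$. The first $a$ rows and last $n-s(a)$ columns form a submatrix with entries at least $f_a-g_{a'}$. The first $n-s(a)$ rows and last $a$ columns form one with entries at least $f_{n+1-a'}-g_{n+1-a}$. Hence
$$f_a\le g_{a'}+\tau(a),\qquad g_{n+1-a}\ge f_{n+1-a'}-\tau(a).$$
Using $f\ge g$, iterate these inequalities along $a\mapsto a'$ until the index exceeds $\bar n$. For such an index $b$ we have $g_b\le0\le f_{n+1-b}$. We obtain
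$$\max(f_a,\,-g_{n+1-a})\le\bar\tau(a):=\sum_{j\ge0}\tau\big((1+h)^ja\big)\qquad(a\le\bar n).$$
For $q\in\{1,2\}$, monotonicity and Minkowski's inequality give
$$\sum_j(f_j)_+^q+\sum_k(-g_k)_+^q\le4\int_0^\infty\bar\tau^q\le4\Big(\sum_{j\ge0}(1+h)^{-j/q}\Big)^q\int_0^\infty\tau^q .$$

Since $n\mathrm W(A)=\sum_jf_j-\sum_kg_k$, the case $q=1$ proves the first claim. For the second, the pair $\min(f,K/2)$, $\max(g,-K/2)$ is dual feasible for $A\wedge K$. Use $(x-K/2)_+\le x_+^2/(2K)$ and the case $q=2$. ∎

Now let $\mu$ be a product measure and fix $r\ge0$. Put
$$\phi_i=\int\big(1-m_i(B(z,r))\big)^\ell\,dm_i(z).$$
For the two teams $G_1,G_2$, put $\Phi_b=\prod_{i\in G_b}\phi_i$. Then $\varepsilon:=\Phi_1\Phi_2=\mathbb P(R_\ell>r)$. If $\varepsilon=0$, all distances in some view are almost surely at most $r$, so $S(2r)=0$. We may therefore assume $\varepsilon>0$.

Fix $a\ge1$. Let $u_i$ be the $m_i$-mass of $\bigcup_{j\le a}B(X_j^i,2r)$, and set
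$$t_b=1-\prod_{i\in G_b}(1-u_i),\qquad Q=(1-t_1)(1-t_2).$$
Given $X_1,\dots,X_a$, the number $Q$ is the probability that a new point is at $D$-distance greater than $2r$ from all of them. The second lemma controls it.

**Lemma 2.** *There is a random variable $M\ge0$ with $\mathbb EM\le1$ such that*
$$Q^\ell\le M\,\varepsilon\,\big[(\Phi_1+t_1)(\Phi_2+t_2)\big]^{a-1}.$$

**Proof.** Work first in one view $i$. Let $w_j$ be the mass of $\bigcup_{k\le j}B(X_k^i,2r)$, so that $0=w_0\le\dots\le w_a=u_i$. Call $j$ *new* if $X_j^i$ is at distance greater than $2r$ from all earlier points. Set
$$V_j=\big(1-m_i(B(X_j^i,r))\big)^\ell\ \text{ if $j$ is new},\qquad V_j=1\ \text{ otherwise}.$$
The $r$-balls around new points are disjoint, and their total mass is at most $u_i$. Hence $(1-u_i)^\ell\le\prod_jV_j$.

Given the earlier points, $j$ fails to be new with probability $w_{j-1}$. The conditional mean of $V_j$ is thus at most $\min(1,\phi_i+w_{j-1})$. It follows that
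$$M_i=\prod_{j=1}^a\frac{V_j}{\min(1,\phi_i+w_{j-1})}$$
has mean at most one, and that
$$(1-u_i)^\ell\le M_i\,\phi_i\,\min(1,\phi_i+u_i)^{a-1}.$$

Multiply over $i$. By independence of the views, $M=\prod_iM_i$ has mean at most one. It remains to check that
$$\prod_{i\in G_b}\min(1,\phi_i+u_i)\le\Phi_b+t_b .$$
Take independent pairs of events $(A_i,B_i)$ with $\mathbb P(A_i)=\phi_i$, $\mathbb P(B_i)=u_i$ and $\mathbb P(A_i\cup B_i)=\min(1,\phi_i+u_i)$. The inequality follows from $\bigcap_i(A_i\cup B_i)\subset\big(\bigcap_iA_i\big)\cup\bigcup_iB_i$. ∎

**Lemma 3.** *There are absolute constants $\delta\in(0,1/400]$ and $C$ such that, for $h=\delta$, $n\ge1/\delta$ and $\ell=\lfloor\delta n\rfloor$,*
$$\Phi_1,\Phi_2\le\delta\quad\Longrightarrow\quad\mathbb ES(2r)\le Cn\varepsilon .$$

**Proof.** Let $\pi_a$ be the probability that there is an obstacle of size $a$ at level $2r$. Write $\alpha=a/n$ and $s=s(a)$. Given $X_1,\dots,X_a$, the number of points $Y_k$ within $D$-distance $2r$ of this set is binomial with parameters $n$ and $1-Q$. Let $F(Q)$ be the probability that this number is at most $s$. Note that $F(0)=0$. A union bound and Lemma 2 give
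$$\pi_a\le2\binom na\mathbb EF(Q)\le2\binom na\,\varepsilon\sup_{t_1,t_2\in[0,1)}F(Q)\,Q^{-\ell}\big[(\Phi_1+t_1)(\Phi_2+t_2)\big]^{a-1}. \tag{6}$$

*Small obstacles: $88\varepsilon<\alpha\le1/2000$.* If at most $s$ of $n$ trials succeed, then at least $\binom{n-s}{\bar n}$ sets of $\bar n$ trials contain only failures. By Markov's inequality,
$$F(Q)\le\frac{\binom n{\bar n}}{\binom{n-s}{\bar n}}Q^{\bar n}\le\Big(\frac n{n-\bar n-s}\Big)^sQ^{\bar n}\le16^aQ^{\bar n}.$$
Since $\bar n-\ell\ge n/4$, we get $F(Q)Q^{-\ell}\le16^ae^{-n(t_1+t_2)/4}$.

Put $\psi_b=\max(\Phi_b,4\alpha)$. Then
$$(\Phi_b+t_b)^{a-1}\le\psi_b^{a-1}e^{at_b/\psi_b}\le\psi_b^{a-1}e^{nt_b/4}.$$
Using $\binom na\le(e/\alpha)^a$ and $16e<44$ in (6), we find
$$\pi_a\le\frac{88\varepsilon}\alpha\Big(\frac{44\,\psi_1\psi_2}\alpha\Big)^{a-1}.$$
Now $\psi_1\psi_2/\alpha\le\max(\varepsilon/\alpha,\,4\delta,\,16\alpha)\le1/88$. Therefore $a\pi_a\le88\,n\varepsilon\,2^{1-a}$.

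*Large obstacles: $1/2000\le\alpha\le0.6$.* Let $H$ be the binary entropy, so that $\binom nj\le e^{nH(j/n)}$. Bound $F(Q)$ by $n+1$ times its largest term. Then (6) gives
$$\pi_a\le2(n+1)\,\delta^{-2}\,\varepsilon\,(\sup E_\delta)^n,$$
where
$$E_\delta=e^{H(\alpha)+H(\sigma)}\big[(\delta+t_1)(\delta+t_2)\big]^\alpha(1-Q)^\sigma Q^{1-\sigma-\delta}.$$
The supremum is over $\alpha\in[1/2000,0.6]$, $\sigma\in[0,(1+\delta)\alpha]$ and $t_1,t_2\in[0,1]$, with $0^0=1$.

We claim that $E_0<1$ everywhere. It vanishes when $Q=0$. Otherwise, the factor $e^{H(\sigma)}(1-Q)^\sigma Q^{1-\sigma}$ is nondecreasing in $\sigma$ on $[0,1-Q]$, and it attains its maximum value one at $\sigma=1-Q$.

- If $1-Q\ge\alpha$, we may thus take $\sigma=\alpha$. Since $t^\alpha(1-t)^{1-\alpha}\le e^{-H(\alpha)}$,
$$E_0\le(1-Q)^\alpha\prod_{b=1,2}e^{H(\alpha)}t_b^\alpha(1-t_b)^{1-\alpha}\le(1-Q)^\alpha<1 .$$
- If $1-Q<\alpha$, increase $t_1$ until $1-Q=\alpha$, and take $\sigma=\alpha$. This does not decrease $E_0$, and it leads to the previous case.

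The function $E$ is upper semicontinuous in $(\delta,\alpha,\sigma,t_1,t_2)$ on the compact domain above, with $0\le\delta\le1/400$. So the set $\{E\ge1\}$ is compact, and by the claim it misses $\{\delta=0\}$. We can therefore fix an absolute $\delta>0$ for which $\xi:=\sup E_\delta<1$.

Summing over both ranges,
$$\mathbb ES(2r)\le88n\varepsilon+\sum_{a>88n\varepsilon}a\pi_a\le264\,n\varepsilon+2n^2(n+1)\delta^{-2}\xi^n\varepsilon\le Cn\varepsilon.\qquad∎$$

**Proof of Theorem 1.** The lower bound follows from (1). Lemma 1 and a change of variable give
$$\mathbb E\,\mathrm U_n\le\frac{C\,2^p}n\int_0^\infty\mathbb ES(2r)\,p\,r^{p-1}dr. \tag{7}$$
For (ii), use $S\le n$ when $r\le r_\ell$, and Lemma 3 when $r>r_\ell$.

For (i), take teams of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. If the hypothesis of Lemma 3 fails, then $\phi_1^{\lfloor N/2\rfloor}>\delta$. Since $N\le3\lfloor N/2\rfloor$, this gives $\varepsilon>\delta^3$, and so $S(2r)\le n\le\delta^{-3}n\varepsilon$. Hence
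$$\mathbb ES(2r)\le Cn\,\mathbb P(R_\ell>r)\qquad\text{for all }r\ge0. \tag{8}$$
Together with (7), this proves (2). Applying Lemma 1 to the matrix $(\mathbf 1\{D(X_j,Y_k)>2r\})_{j,k}$ proves (3). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

We identify a subset of $\mathcal Z_i$ with its preimage in $\mathcal X$. Write $\mu_n,\nu_n$ for the two empirical measures. Given $E_1\subset\mathcal Z_1$ and $E_2\subset\mathcal Z_2$, put $I=E_1\cap E_2$ and $J=E_1\cup E_2$.

**Lemma 4.** *Let $\mathcal P_1,\mathcal P_2$ be finite partitions, and let $E_i$ range over unions of cells of $\mathcal P_i$. Each of the nonnegative variables*
$$\Delta=n\sup\big[(\mu_n-\mu)(I)-h\mu(J)\big],\qquad\Delta'=n\sup\big[(\mu-\nu_n)(J)-h\mu(J)\big]$$
*has mean at most $\frac{16}h\sum_i\sum_{V\in\mathcal P_i}e^{-h^2n\mu(V)/64}$.*

**Proof.** Let $f=\mathbf 1_{E_1}+\mathbf 1_{E_2}$. Both $\mathbf 1_I=(f-1)_+$ and $-\mathbf 1_J=-\min(f,1)$ have the form $\chi\circ f$ with $\chi$ 1-Lipschitz. Also $\mu(J)\ge\mu(f)/2$. By symmetrization with independent uniform signs $\epsilon_k$, each mean is at most
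$$2\,\mathbb E\sup_f\Big[\sum_k\epsilon_k\chi(f(X_k))-\frac{hn}4\mu(f)\Big].$$

The contraction principle with an offset [17] removes $\chi$. Indeed, condition on everything but $\epsilon_k$, and let $G(f)$ denote the remaining terms. The average over $\epsilon_k$ is
$$\tfrac12\sup_{f,f'}\big[G(f)+G(f')+\chi(f(X_k))-\chi(f'(X_k))\big].$$
Bound the last difference by $|f(X_k)-f'(X_k)|$, then drop the absolute value by symmetry. Doing this for each $k$ replaces $\chi$ by the identity.

The supremum now separates over the cells, which gives the bound
$$2\sum_i\sum_{V\in\mathcal P_i}\mathbb E\Big(\sum_k\epsilon_k\mathbf 1_V(X_k)-\frac{hn}4\mu(V)\Big)_+ .$$
Take $\theta=h/8$, and use $x_+\le e^{\theta x}/\theta$ together with $\mathbb Ee^{\theta\sum_k\epsilon_k\mathbf 1_V(X_k)}\le e^{\theta^2n\mu(V)}$. ∎

**Proof of Theorem 2.** Suppose $\rho<1$, and let $h=(1-\rho)/20$. For all $E_1,E_2$,
$$\mu(J)-\mu(I)\ge\operatorname{Var}(\mathbf 1_{E_1}-\mathbf 1_{E_2})\ge(1-\rho)\sum_i\operatorname{Var}(\mathbf 1_{E_i})\ge40h\,\mu(I)\big(1-\mu(J)\big). \tag{9}$$

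Fix partitions into cells of diameter at most $r$. Consider an obstacle of size $a$ at level $r$ with $a$ rows. Let $E_i$ be the union of the cells of $\mathcal P_i$ that contain one of the $a$ corresponding points. These points lie in $I$, and the points indexing the columns lie outside $J$. Therefore
$$a\le n\mu(I)+hn\mu(J)+\Delta,\qquad(1-h)\,n\mu(J)\le(1+h)a+\Delta'. \tag{10}$$

- If $\mu(J)\le3/4$, then (9) gives $\mu(I)\le\mu(J)/(1+10h)\le(1-6h)\mu(J)$. Substituting in (10) yields $a\le(1-2h)a+\Delta+\Delta'$.
- If $\mu(J)>3/4$, then the second inequality of (10), with $a\le0.6n$ and $h\le1/20$, gives $\Delta'\ge a/10\ge2ha$.

In both cases $a\le(\Delta+\Delta')/(2h)$. Obstacles with $a$ columns are handled symmetrically. Lemma 4 then gives
$$\mathbb ES(r)\le32h^{-2}\,\Sigma_{h^2n/64}(r).$$
Also $S\le n$, and $S(r)=0$ for $r\ge1$. Lemma 1 and (1) prove (4).

Conversely, suppose $\rho=1$. Consider the Markov chain on $\mathcal Z_1\sqcup\mathcal Z_2$ that, given one view, draws the other from its conditional law. It is reversible for $(m_1+m_2)/2$. For centered $f,g$ of unit variance, the function $(f,g)$ has variance one and Dirichlet form $1-\mathbb Ef(X_1^1)g(X_1^2)$. So the spectral gap is zero.

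By Cheeger's inequality [15], a reversible chain with zero spectral gap has zero conductance. For every $\eta\in(0,1/2)$, this provides sets with
$$0<\mu(E_1)+\mu(E_2)\le1,\qquad\mu(J\setminus I)\le\eta\big(\mu(E_1)+\mu(E_2)\big).$$
Put $q=\mu(I)$. Then $0<q\le1/2$ and $\mu(J\setminus I)\le4\eta q$. The sets $E_1,E_2$ and their complements all have mass at least $q$.

Take a large $L$, and set $\eta=1/(32(L+1))$, $n=\lceil L/q\rceil$ and $D_i(z,z')=|\mathbf 1_{E_i}(z)-\mathbf 1_{E_i}(z')|$. The right side of (4) is at most $4Ce^{-cL}/n$.

On the other hand, a point of $I$ can be matched at zero cost only inside $J$. With $B,B'$ independent $\mathrm{Bin}(n,q)$ variables,
$$n\,\mathbb E\,\mathrm U_n\ge\mathbb E(B-B')_+-n\mu(J\setminus I)\ge\tfrac12\mathbb P(B\ne B')-\tfrac18 .$$
Since $\operatorname{Var}B\ge L/2$, this is at least $1/8$ for large $L$. Thus $\mathbb E\,\mathrm{EOT}_n\ge1/(16n)$, which contradicts (4) when $L$ is large enough. ∎

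**Proof of Corollary 1.** Discarding agents can only increase EOT, so for the upper bound keep the two given ones. Partitions into equal cubes give $\Sigma_{cn}(r)/n\le C(nr^d)^{-1}e^{-c'nr^d}$. Apply (4) after dividing the metrics by $\sqrt d$. For the lower bound, use (1) and $\mathbb P(R_n\le r)\le CnNr^d$. ∎

### A.4 Proof of Theorem 3

Given a matrix $A$ and $K>0$, form the bipartite graph of entries at most $K$. Mark each edge with its entry and root the graph at a uniform vertex. We say that random rooted graphs *converge locally* if, for every $T$, their marked depth-$T$ neighborhoods converge in total variation. The following lemma is a form of the locality principle of [10, 19]. We include a proof.

**Lemma 5.** *Suppose the graphs of random matrices $A_n$ converge locally to $\mathcal G$, and the root degree has second moment at most $B$. Then $\mathbb E\,\mathrm W(A_n\wedge K)$ converges to a number $w_K(\mathcal G)$. Among limits obtained with the same $B$, the map $w_K$ is continuous under local convergence.*

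**Proof.** Give edge $e$ the weight $K-A_e$. Then $nK-n\mathrm W(A\wedge K)$ is the maximum weight of a matching. By duality it equals the minimum over $y\in[0,K]^{2n}$ of
$$\Psi(y)=\sum_vy_v+\sum_{e=uv}(K-A_e-y_u-y_v)_+ .$$
Run projected subgradient descent from $y^0=0$ with step $T^{-1/2}$. Use the subgradient with coordinates $1-\#\{e=uv:K-A_e>y_u+y_v\}$. Telescoping the squared distance to a minimizer gives
$$0\le\frac1T\sum_{t<T}\Psi(y^t)-\min\Psi\le\frac{2nK^2+\sum_v(1+\deg v)^2}{2\sqrt T}.$$

Split each edge term equally between its endpoints. The average above becomes $\sum_v\gamma_T(v)$, where $0\le\gamma_T(v)\le K(1+\deg v)$ and $\gamma_T(v)$ depends only on the depth-$(T+1)$ neighborhood of $v$. Hence
$$\big|\mathbb E\,\mathrm W(A_n\wedge K)-K+2\,\mathbb E\gamma_T(\text{root})\big|\le C_{K,B}/\sqrt T .$$
For fixed $T$, the last expectation is continuous under local convergence, by uniform integrability. Letting $T\to\infty$ proves both claims. ∎

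**Proof of Theorem 3.** Dilate every view by $(nNv_d)^{1/d}$. Until the end of the appendix, all distances and costs refer to this scale.

*Step 1: uniform truncation.* By (5) and (8), $\mathbb ES(r)\le Cne^{-c_dr^d}$ for all $N\ge2$ and $n\ge1/\delta$. Let $A$ be any random matrix with $0\le A_{jk}\le D(X_j,Y_k)^p$. Lemma 1 and the monotonicity of $S_A$ give
$$\mathbb E\,\mathrm W(A)\le C_{d,p},\qquad\mathbb E\big[\mathrm W(A)-\mathrm W(A\wedge K)\big]\le C_{d,p}/K. \tag{11}$$

*Step 2: local limit.* For $\lambda$ in the probability simplex, let $A^\lambda_{jk}=\min_i\lambda_ic_i(X_j,Y_k)$ and $F_n(\lambda)=\mathrm W(A^\lambda)$. Fix $K$, and fix $\lambda$ with positive entries.

Define a rooted graph as follows. A *chart* is a copy of $\mathbb R^d$ carrying two independent Poisson processes of intensity $1/(Nv_d)$, one for each sample. Place the root at the origin of $N$ independent charts, one of each type $i$. Place every point created in a chart of type $i$ at the origin of fresh charts of the other $N-1$ types, and continue recursively. In a chart of type $i$, join points $x,y$ of opposite samples when $\lambda_i|x-y|^p\le K$, and mark the edge with this value.

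The graph of $A^\lambda$ converges locally to this graph. To see this, let $\kappa=\max_i(K/\lambda_i)^{1/p}$ and explore $T$ generations from the root. When a point is discovered through view $i$, reveal all its coordinates. Then, in each other view, reveal the sample points within distance $T\kappa$ of it. For the root, use all views.

Given the past, undiscovered points are independent and uniform on the product of the cubes with the explored balls removed. The fresh coordinates of a discovered point are likewise uniform on those sets. The volume of the cubes tends to infinity. So, as long as the number of discovered points stays bounded, with probability $1-o(1)$ the explored balls lie inside the cubes and more than $\kappa$ apart. Each ball then contains binomial processes that converge in total variation to the Poisson processes above. The limiting exploration is almost surely finite, and it contains the depth-$T$ neighborhood. This proves local convergence.

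Degrees are dominated by binomial variables of bounded mean. By Lemma 5, $\mathbb E\,\mathrm W(A^\lambda\wedge K)$ converges. Replacing one sample point changes $\mathrm W(A^\lambda\wedge K)$ by at most $K/n$, so its variance is $O(K^2/n)$ by the Efron–Stein inequality. Letting $K\to\infty$ and using (11), we conclude that $F_n(\lambda)$ converges in $L^1$ to a constant $F(\lambda)$.

Let $\lambda^*=(1/N,\dots,1/N)$. Then $\mathrm U_n=NF_n(\lambda^*)$ converges in $L^1$ to $\beta_N:=NF(\lambda^*)\le C_{d,p}$. Moreover $\mathbb P(R_n^p>t)\ge(1-t^{d/p}/n)_+^n$. By Fatou's lemma,
$$\beta_N\ge\int_0^\infty e^{-t^{d/p}}dt=\Gamma(1+p/d).$$

*Step 3: equity.* The minimax theorem gives $\mathrm{EOT}_n=\max_\lambda F_n(\lambda)$, as in [20]. Each $F_n$ is a minimum of linear functions. Hence $F$ is concave on the open simplex. It is also symmetric, so it is maximal at $\lambda^*$.

Fix $\eta>0$. By compactness, there is a finite set $\Lambda$ in the open simplex such that every $\lambda$ satisfies $\lambda\le(1+\eta)\lambda'$ coordinatewise for some $\lambda'\in\Lambda$. Therefore
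$$F_n(\lambda^*)\le\mathrm{EOT}_n\le(1+\eta)\max_{\lambda'\in\Lambda}F_n(\lambda').$$
It follows that $\mathrm{EOT}_n\to\beta_N/N$ in $L^1$.

*Step 4: indivisibility.* A *labelled matching* is a partial matching with an agent assigned to each edge. By the theorems of Birkhoff and Carathéodory, the load vector of an optimal plan is a convex combination of the load vectors of $N+1$ labelled perfect matchings. Fix an integer $L\ge1$ and delete from these matchings all edges of cost greater than $L$. The weighted average number of deleted edges is at most $nN\,\mathrm{EOT}_n/L$.

Two labelled matchings with weights $t$ and $1-t$ can be merged as follows. Their union, as a multigraph, consists of paths and cycles. Delete at most $4n/L$ edges so that each component has at most $L$ edges. In each component independently, keep the first matching with probability $t$ and the second otherwise.

Each load of the resulting matching, and its size divided by $n$, has variance $O(L^3/n)$. By Chebyshev's inequality, some outcome has all loads at most their weighted averages plus $o(1)$, and size at least the weighted average minus $4n/L+o(n)$. These error terms are deterministic for fixed $N$ and $L$.

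After $N$ merges we obtain a labelled matching $\mathcal M$ whose loads are at most $\mathrm{EOT}_n+o(1)$. The fraction of points it leaves unmatched is at most $N(\mathrm{EOT}_n+4)/L+o(1)$.

Let $A$ equal $0$ on $\mathcal M$ and $D(X_j,Y_k)^p$ elsewhere, and take an optimal permutation for $A$. Keep the labels of its edges that lie in $\mathcal M$, and give every other edge to its cheapest agent. Then
$$\mathrm{MEOT}_n\le\mathrm{EOT}_n+\mathrm W(A)+o(1).$$
Completing $\mathcal M$ arbitrarily bounds $\mathrm W(A\wedge K)$ by $K$ times the unmatched fraction. By (11),
$$\limsup_n\mathbb E\,\mathrm W(A)\le K(\beta_N+4N)/L+C_{d,p}/K .$$
Let $L\to\infty$ and then $K\to\infty$. This gives $\mathbb E[\mathrm{MEOT}_n-\mathrm{EOT}_n]\to0$. ∎

### A.5 Proof of Theorem 4

Let $\Xi_n$ be an $n\times n$ matrix of independent exponential variables of mean $n$. Aldous's theorem [3] states that $\mathbb E\,\mathrm W(\Xi_n)\to\pi^2/6$.

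**Proof.** Take $p=d$ and $A=(D(X_j,Y_k)^d)_{j,k}$.

First fix $n\ge1/\delta$ and let $N\to\infty$. In one view, the event $\{c_i(X_j,Y_k)\le t_{jk}\}$ has probability $t_{jk}/(nN)+o(1/N)$. Two such events for distinct pairs $(j,k)$ occur together with probability $O(N^{-2})$. By independence of the views,
$$\mathbb P(A_{jk}>t_{jk}\text{ for all }j,k)\longrightarrow\exp\Big(-\sum_{j,k}t_{jk}/n\Big).$$
So $A$ converges in law to $\Xi_n$. Since (11) is uniform in $N$, Fatou's lemma gives
$$0\le\mathbb E\big[\mathrm W(\Xi_n)-\mathrm W(\Xi_n\wedge K)\big]\le C_{d,d}/K .$$

As $n\to\infty$, the graph of $\Xi_n$ converges locally to the Galton–Watson tree $\mathcal T$ with Poisson$(K)$ offspring and independent uniform marks on $[0,K]$. Lemma 5 and Aldous's theorem yield
$$|w_K(\mathcal T)-\pi^2/6|\le C_{d,d}/K .$$

Now let $\mathcal G_N$ be the local limit of the graph of $A$ for fixed $N$, constructed as in Step 2 with all $\lambda_i=1$. By (11), $|\beta_N-w_K(\mathcal G_N)|\le C_{d,d}/K$. Degrees in the graph of $A$ are dominated by $\mathrm{Bin}(n,K/n)$, uniformly in $N$.

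In each chart of $\mathcal G_N$, the marks of the edges at the origin form a Poisson process of intensity $1/N$ on $[0,K]$. Given that there is such an edge, the chart contains a further point within distance $2K^{1/d}$ of the origin with probability $O(1/N)$. So, up to any fixed depth and with probability tending to one, each chart used contributes a single edge. Every vertex has at least $N-1$ fresh charts, whose edges together converge to a unit Poisson process on $[0,K]$. Hence $\mathcal G_N$ converges locally to $\mathcal T$.

By Lemma 5, $w_K(\mathcal G_N)\to w_K(\mathcal T)$. Thus $\limsup_N|\beta_N-\pi^2/6|\le2C_{d,d}/K$ for every $K$, which proves the theorem. ∎
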